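# Asymptotically Sharp Sparsity Bounds for Noiseless Kernel Polytope Faces Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel Polytope Faces Pursuit (KPFP) builds a sparse regressor by following a path across the faces of a polytope. Diethe and Hussain made the release of constraints optional and remarked that omitting it costs sparsity. We determine the worst-case cost for noiseless data. Let the outputs be an exact combination of $k$ columns of an invertible kernel matrix $K$, and let $\kappa$ be the condition number of $K'K$. We construct Gaussian kernel samples on which KPFP without release passes through a regressor with $(16-o(1))\kappa k$ non-zero weights, as $\kappa,k\to\infty$. With release, in the path-following form that coincides with the inverse scale space flow, we prove that no iterate has more than $\frac49(\kappa+2+\kappa^{-1})k$ non-zero weights, and we construct Gaussian kernel samples that reach $(\frac49-o(1))\kappa k$. The input dimension of both constructions grows with $\kappa$ and $k$. Both constants are optimal, so the ratio of the two worst cases tends to 36.

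**Keywords:** Polytope Faces Pursuit, Least Angle Regression, Inverse Scale Space, Lower bounds, Sparsity, Kernel methods.

## 1 Introduction

The number of basis vectors in a kernel regressor governs both the cost of evaluating it and the size of its sample compression bounds. Given a kernel matrix $K$ and outputs $y$, a standard route to a sparse regressor is the pair of dual linear programs

$$\min_\alpha \|\alpha\|_1\ \text{ s.t. } y=K\alpha,\qquad\qquad \max_c\ y'c\ \text{ s.t. } \|K'c\|_\infty\le1. \tag{1}$$

Polytope Faces Pursuit [12] starts at $c=0$, moves along the current residual, and adds a basis vector whenever it meets a constraint. Constraints whose weights acquire the wrong sign are released. Diethe and Hussain [4] introduced the kernel version, KPFP, together with a variant that never releases. They observed that this variant has cheaper iterations and denser solutions. They stop both variants early, and their generalisation bound grows with the number of basis vectors in use. It is therefore natural to ask how dense the iterates can become when a sparse fit exists.

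Under incoherence or irrepresentability conditions no wrong basis vector is chosen. Donoho and Tsaig [5] proved results of this kind and related Polytope Faces Pursuit to the homotopy method and to Least Angle Regression (LAR) [7]. Osher et al. [11] proved such results for the inverse scale space flow [3].

Outside that regime the usual parameter is a condition number $\kappa$, or its restriction to sparse vectors. Orthogonal Matching Pursuit recovers a $k$-sparse target in $O(k\kappa\log 2\kappa)$ steps [13]. Foucart, Tadmor and Zhong [9] bound the support of Lasso solutions through the norm of the dual vector, a counting device that we also use. Axiotis and Sviridenko [1] attain sparsity $O(\kappa k)$ by regularised hard thresholding. They note, following [8], that this order is necessary for a class of methods including greedy algorithms and the Lasso. Lin, Mirrokni and Woodruff [10] study the corresponding barrier for general polynomial-time algorithms. None of these results separates the two variants of KPFP.

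For noiseless $k$-sparse targets and invertible kernel matrices, we show that the largest possible support of an iterate is asymptotic to $16\kappa k$ without release and to $\frac49\kappa k$ with release, as $\kappa,k\to\infty$. The contributions are the two lower bounds, their realisation by Gaussian kernels in high dimension, and the upper bound with constant $\frac49$. The upper bound $16\kappa k$ is a short energy estimate. It is included to make the comparison self-contained, and we claim no novelty for it.

The pseudocode in [4] resets $c$ to the minimum-norm point of the current face. Without release this is equivalent to following the path, as we verify below. After a release it need not be. By "with release" we always mean the version that continues from the point it has reached, and we make no claim about the version that resets.

## 2 Sparsity of Kernel Polytope Faces Pursuit

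### 2.1 Preliminaries

A prime denotes transposition, $e_j$ is a coordinate vector, $\mathbf 1$ is the all-ones vector and $J=\mathbf 1\mathbf 1'$. We work with a dictionary $A$ whose columns $a_1,\dots,a_m$ are linearly independent. KPFP is the case $A=K$. The outputs are $y=Aw$, where $w$ has support $S$.

**Table 1.** Notation

| Symbol | Meaning |
|---|---|
| $\mu,\ L$ | Smallest and largest eigenvalues of $A'A$ |
| $\kappa(A)$ | $L/\mu$ |
| $P$ | $\lbrace c:\lVert A'c\rVert_\infty\le1\rbrace$ |
| $c(t)$ | Path in $P$, with $c(0)=0$ |
| $z(t)$ | Vector of constraint values $A'c(t)$ |
| $\alpha(t)$ | Weight vector at time $t$ |

We run each variant until the residual vanishes. The *peak* of a run is the largest number of non-zero weights in any iterate. The iterates depend only on $A'A$ and $w$. Multiplying $A$ by a positive scalar only rescales time, and changing the sign of a column only changes the sign of its weight.

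### 2.2 Algorithm

**Without release.** This is Algorithm 1 of [4] with its optional loop omitted. Suppose $l$ signed columns have been selected. Let $r_l$ be the least-squares residual of $y$ on them, and let $\hat c_l$ be the vector in their span that has inner product 1 with each of them. The next column maximises

$$\frac{\langle a,r_l\rangle}{1-\langle a,\hat c_l\rangle}\quad\text{over } a\in\{\pm a_1,\dots,\pm a_m\}\text{ with }\langle a,r_l\rangle>0 .$$

There are times $0=t_0<t_1\le t_2\le\cdots$ for which

$$c(t)=\hat c_l+t\,r_l\qquad(t_l\le t\le t_{l+1}) \tag{2}$$

is a continuous path in $P$. To see this, suppose $c(t_l)\in P$. The score of $a$ is the reciprocal of the time at which the line (2) meets $\langle a,c\rangle=1$. The algorithm therefore selects a constraint that is met first, say at $t_{l+1}$. The vector $c(t_{l+1})-t_{l+1}r_{l+1}$ lies in the span of the $l+1$ selected columns and has inner product 1 with each, so it equals $\hat c_{l+1}$.

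The vector $c(t)/t$ is the LAR residual, so this variant is LAR followed by a least-squares refit.

**With release.** The path and the weights satisfy

$$\dot c=y-A\alpha(t),\qquad c(t)\in P,\qquad \langle z(t),\alpha(t)\rangle=\|\alpha(t)\|_1 . \tag{3}$$

This is the inverse scale space flow. By [3] it has a solution with $\alpha$ piecewise constant, each value being a sign-constrained least-squares fit on the tight constraints.

The last condition in (3) says that $A\alpha(t)$ is an outer normal of $P$ at $c(t)$. Hence the distance between two solutions cannot increase, and the solution is unique. Also $\langle\alpha,\dot z\rangle=0$, because $z_j$ is constant on each piece on which $\alpha_j\ne0$. These facts give

$$\frac{d}{dt}\,\tfrac12\|c-q\|^2\le\langle y,c-q\rangle\quad(q\in P),\qquad\qquad \langle y,\dot c\rangle=\|\dot c\|^2 . \tag{4}$$

### 2.3 Sparsity Bounds

**Theorem 1.** *Let $A$ have independent columns with $\kappa(A)\le\kappa$, and let $y=Aw$ with $\|w\|_0\le k$. With release the peak is at most $\frac49(\kappa+2+\kappa^{-1})k$. Without release at most $16\kappa k$ columns are selected.*

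*Proof.* Consider first the run with release, and fix a time $T$. Put
$$u=Tw-\int_0^T\alpha\,dt,\qquad \Lambda=\int_0^T\|\alpha_{S^c}\|_1\,dt,$$
so that $c(T)=Au$. By (3) and the triangle inequality,

$$\tfrac12\|c(T)\|^2=\int_0^T\langle z,w-\alpha\rangle\,dt\le T\|w\|_1-\int_0^T\|\alpha\|_1\,dt\le\|u_S\|_1-\Lambda .$$

We also have $\|c(T)\|^2=\langle z(T),u\rangle\le\|u_S\|_1+\Lambda$. Adding the two bounds gives $\|c(T)\|^2\le\frac43\sqrt k\,\|u\|$.

As in the proof of Kantorovich's inequality, we use that $(A'A-\mu I)(LI-A'A)$ is positive semidefinite. This gives

$$\|z(T)\|^2\le(L+\mu)\|c(T)\|^2-\mu L\|u\|^2 . \tag{5}$$

Substituting the bound on $\|c(T)\|^2$ and maximising over $\|u\|$ yields $\|z(T)\|^2\le\frac49k(L+\mu)^2/(\mu L)$. Every non-zero weight has $|z_j|=1$, which proves the first claim.

Without release, let $T$ be the final time and let $\tau_j$ be the time at which $j\in S$ is selected. The vector $y-\dot c(t)$ is orthogonal to the current residual and to all later ones. Hence

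$$\tfrac12\|c(T)\|^2=\int_0^T\langle y,c(T)-c(t)\rangle\,dt=\int_0^Tt\,\|\dot c(t)\|^2dt .$$

The middle expression is at most $2\sum_S|w_j|\tau_j$, since $z_j$ is constant after $\tau_j$. The last is at least $\frac\mu2\sum_Sw_j^2\tau_j^2$, since $\alpha_j=0$ before $\tau_j$. Cauchy–Schwarz now gives $\|c(T)\|^2\le16k/\mu$, and so $\|z(T)\|^2\le16\kappa k$. Every selected column has $|z_j(T)|=1$. □

Our main result is that neither constant can be lowered, even for the kernel used in the experiments of [4]. It is proved in Section 3.

**Theorem 2.** *Fix $0<C<16$ for the variant without release, or $0<C<\frac49$ for the variant with release. There are $\kappa_0,k_0$ such that the following holds for all $\kappa\ge\kappa_0$ and $k\ge k_0$. There are finitely many points $x_i$ in some Euclidean space, with kernel matrix $K_{ij}=\exp(-\|x_i-x_j\|^2/2)$, and outputs $y=Kw$, such that $\kappa(K)\le\kappa$, $\|w\|_0\le k$, and the peak is at least $C\kappa k$, however ties are broken.*

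**Corollary 1.** *Let $N_{\rm no}(\kappa,k)$ and $N_{\rm rel}(\kappa,k)$ be the largest peaks without and with release, over all kernel matrices with $\kappa(K)\le\kappa$ and all outputs $y=Kw$ with $\|w\|_0\le k$. As $\min(\kappa,k)\to\infty$,*

$$\frac{N_{\rm no}}{\kappa k}\to16,\qquad\frac{N_{\rm rel}}{\kappa k}\to\frac49,\qquad\frac{N_{\rm no}}{N_{\rm rel}}\to36 .$$

*The limits are the same if only Gaussian kernel matrices, in any dimension, are allowed.*

*Remark 1.* In the setting of Theorem 1, let $\alpha$ minimise $\frac12\|y-A\alpha\|^2+\lambda\|\alpha\|_1$ with $\lambda>0$, and put $u=(w-\alpha)/\lambda$ and $c=Au$. The optimality conditions give $\|c\|^2\le(\|w\|_1-\|\alpha\|_1)/\lambda\le\|u_S\|_1$. By (5), $\|\alpha\|_0\le\frac14(\kappa+2+\kappa^{-1})k$. Thus KPFP can be denser than *every* Lasso solution for the same sample, by a factor $64-o(1)$ without release and $\frac{16}9-o(1)$ with it.

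## 3 Examples

For each variant we first force the run to use one very short column outside $S$. We then replace that column by many near-copies. Because it is short, the copies raise the condition number slowly.

### 3.1 Seeds

Consider the variant without release. For an ordering of the columns, let $r_l$ be the residual of $y$ on the first $l$ of them. Given times $0=t_0<t_1\le\dots\le t_m$, define $c(0)=0$ and $\dot c=r_{l-1}$ on $(t_{l-1},t_l)$. We use two conditions, each for all $j$:

- **(a)** $z_j(t_j)=1$, and $|z_j(t)|<1$ for $t<t_j$.
- **(b)** $\langle a_j,r_{l-1}\rangle>0$ whenever $l\le j$ and $t_l=t_j$.

Call $(A,w)$ *strict* if (a) holds for some ordering with distinct times. Then (b) is automatic. By Section 2.2 the algorithm selects the columns in this order, without ties, and each has positive weight immediately after its selection.

In either variant, we say that $(A,w)$ *uses* a set $H$ of indices if some iterate has non-zero weight on all of $H$. Without release we also require $(A,w)$ to be strict.

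**Lemma 1.** *If (a) and (b) hold, the columns can be rescaled by factors arbitrarily close to 1 so that the instance, with the same $y$ and ordering, is strict.*

*Proof.* Choose strictly increasing times $\bar t_j$ close to $t_j$, and let $\bar z$ be the resulting constraint values. Fix $j$, and let $l$ be least with $t_l=t_j$. By (a) and continuity, $|\bar z_j|$ is bounded by a constant below 1 on $[0,\bar t_{l-1}]$. By (b), $\bar z_j$ increases strictly on $[\bar t_{l-1},\bar t_j]$, and its final value is close to 1. Divide $a_j$ by this value. The residuals do not change. □

**Lemma 2.** *In either variant, if $A$ is square and $(A,w)$ uses $H$, then so does $(\bar A,w)$ for every $\bar A$ close enough to $A$.*

*Proof.* Without release, the times determined recursively by $z_j(t_j)=1$ and the least-squares weights are continuous in $A$. The requirements $t_{j-1}<t_j$, $|z_j(t_l)|<1$ for $l<j$, and non-zero weights on $H$ are finitely many open conditions.

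With release, write $\bar A=RA$, let $(\bar c,\bar\alpha)$ be the perturbed flow, and put $\tilde c=R'\bar c$. Then $\tilde c\in P$, the vector $A\bar\alpha$ is an outer normal at $\tilde c$, and

$$\dot{\tilde c}=y-A\bar\alpha+(R'-R^{-1})\dot{\bar c}.$$

By (4), $\|\dot{\bar c}\|\le\|Ry\|$. Monotonicity of normals gives
$$\|\tilde c(t)-c(t)\|\le t\,\|R'-R^{-1}\|\,\|Ry\|.$$
So as $R\to I$, on any $[0,T]$ we have $\bar c\to c$ uniformly and $\dot{\bar c}\to\dot c$ weakly in $L^2$. By (4) again,
$$\int_0^T\|\dot{\bar c}\|^2dt=\langle Ry,\bar c(T)\rangle\to\int_0^T\|\dot c\|^2dt,$$
so the convergence is strong. Hence $\bar\alpha\to\alpha$ in $L^2$. Apply this on an interval where $\alpha$ is constant and non-zero on $H$. □

A *splitting* of $A$ replaces each $a_j$ by a family of columns $a_j+d_{j,i}$ subject to three requirements:

1. $\sum_id_{j,i}=0$, and each $d_{j,i}$ is orthogonal to all columns of $A$.
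2. The new columns are independent.
3. Each family is a singleton or consists of two halves of equal size. The new Gram matrix is invariant under permuting any one half, and under exchanging the halves of all families simultaneously.

**Lemma 3.** *Suppose $(A,w)$ uses $H$. Every run on a splitting of $A$, with outputs $Aw$, has an iterate with non-zero weight on all members of the families in $H$. Without release, the splitting also satisfies (a) and (b) when listed family by family.*

*Proof.* With release, spreading each $\alpha_j(t)$ evenly over its family gives a solution of (3), which is unique.

Without release, list the columns of $A$ in order of selection. The least-squares fit on the first $j-1$ whole families has residual $r_{j-1}$, and its weights are the old ones spread evenly. Along the old path every member of family $j$ has constraint value $z_j(t)$. So exactly this family becomes tight at $t_j$.

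It remains to show that, whichever of its members have been selected, the others still have positive inner product with the residual. They are then all selected at time $t_j$, and the lemma follows by induction. This is clear for a singleton, so let the halves have size $n$.

Project the family orthogonally to the earlier families. Its Gram matrix is positive definite and inherits the symmetries, so it has the form

$$\nu I+\begin{pmatrix}\sigma J&\tau J\\ \tau J&\sigma J\end{pmatrix},\qquad \nu>0,\quad \nu+n(\sigma-\tau)>0 .$$

(For $n=1$ take $\sigma=\tau$.) Each member has inner product $\lambda=\langle a_j,r_{j-1}\rangle>0$ with $r_{j-1}$. If $p_1$ and $p_2$ members of the two halves have been selected, their least-squares weights $\chi_1,\chi_2$ are given by

$$(\nu+p_1\sigma)\chi_1+p_2\tau\chi_2=\lambda=p_1\tau\chi_1+(\nu+p_2\sigma)\chi_2 .$$

We use these equations to define $\chi_i$ also when $p_i=0$. Their determinant $\Delta$ is $\nu^{2-p_1-p_2}$ times the Gram determinant of the selected projected members, so $\Delta>0$. Therefore
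$$\chi_1=\lambda\big(\nu+p_2(\sigma-\tau)\big)/\Delta>0.$$
An unselected member of the first half has inner product $\lambda-p_1\sigma\chi_1-p_2\tau\chi_2=\nu\chi_1>0$ with the residual. The second half is symmetric. □

A *$C$-seed* is an instance $(A,w)$ with an index $h\notin S$ such that

$$(A,w)\text{ uses }\{h\},\qquad\|A\alpha\|\ge\|\alpha_S\|\ \text{ for all }\alpha,\qquad\|a_h\|^{-2}>C|S| . \tag{6}$$

### 3.2 An Example without Release

To approach equality in Theorem 1, a column of $S$ should stay near the *opposite* face, $z_j\approx-1$, until shortly before it is selected. We construct one triangular dictionary with this behaviour and another with the norm inequality in (6). Auxiliary columns then combine the two.

**Proposition 1.** *Without release there is a $C$-seed for every $C<16$.*

*Proof.* **The path.** Let $M$ be a large integer, $\rho=1-1/M$ and $h=M^3$. Work in $\mathbb R^{h+1}$ with $S=\{1,\dots,h+1\}\setminus\{h\}$. Put $f_1=e_1$, $f_{h+1}=e_{h+1}$, and take the Helmert contrasts

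$$f_j=\frac{(h-j)e_j-e_{j+1}-\dots-e_h}{\sqrt{(h-j)(h-j+1)}}\qquad(2\le j<h).$$

The vectors $f_j$, $j\in S$, are orthonormal and orthogonal to $e_2+\dots+e_h$.

Set $y_j=\rho^j$ for $j\ge2$. Set $w_j=\langle f_j,y\rangle>0$ for $j\in S\setminus\{1\}$, $w_h=0$, and finally $y_1=w_1=\sum_{j\ge2}w_j$. With $E_j=\sum_{l\ge j}y_l^2$ and $t_0=0$, define increasing times by

$$(t_j-t_{j-1})E_j=\begin{cases}(1-\rho)w_1,&j=1,\\ (1+\rho)w_j,&2\le j<h,\\ \frac12(1+\rho)w_{h+1},&j=h,\ h+1.\end{cases} \tag{7}$$

Let $c(t)$ have coordinates $\min(t,t_j)\,y_j$, and put

$$\Gamma=\sum_{j=2}^ht_jy_j,\qquad v=\Gamma^{-1}(e_2+\dots+e_h).$$

For $2\le j\le h-M^2$ we have
$$w_j\ge\rho^j\Big(1-\frac M{h-j+1}\Big)\ge\rho^{j+1},\qquad E_j\le\frac{\rho^{2j}}{1-\rho^2}.$$
In this range (7) gives $t_j-t_{j-1}\ge(1+\rho)^2(1-\rho)\rho^{1-j}$, and hence $t_jy_j\ge\rho(1+\rho)^2(1-\rho^{j-1})$. Summing,

$$\Gamma\ge\rho(1+\rho)^2(h-M^2-M),\qquad\|v\|^{-2}=\frac{\Gamma^2}{h-1}\ge\big(16-O(1/M)\big)|S| .$$

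Fix $M$ so that $\|v\|^{-2}>C|S|$.

**A dictionary with the norm inequality.** Put $f_h=\Gamma(e_h-\rho^{-1}e_{h+1})$. The matrix $F$ with rows $f_j'$ is upper triangular with positive diagonal, and $Fy=w$, $Fv=e_h$. Its inverse $V$, with columns $V_j$, is also upper triangular with positive diagonal, and

$$Vw=y,\qquad V_h=v,\qquad\|V\alpha\|\ge\|\alpha_S\| . \tag{8}$$

The inequality is Bessel's, since $\langle f_j,V\alpha\rangle=\alpha_j$.

**A dictionary that follows the path.** The increments

$$c(t_l)-c(t_{l-1})=(t_l-t_{l-1})\sum_{j\ge l}y_je_j \tag{9}$$

form a basis. We may therefore define a column $U_j$ by prescribing $Z_{jl}=\langle U_j,c(t_l)\rangle$ for $1\le l\le h+1$. For $j\in S$ set
$$Z_{jl}=-\rho\quad(l<j),\qquad Z_{jl}=1\quad(l\ge j),$$
with the single exception $Z_{h+1,h}=(1-\rho)/2$. Set $U_h=v$, for which $0<Z_{hl}<1$ when $l<h$ and $Z_{hl}=1$ when $l\ge h$.

Each $U_j$ is orthogonal to the increments with $l>j$ and has positive inner product with the $j$th. So $U$ is upper triangular with positive diagonal. The inner product of $Uw$ with the $l$th increment (9) is the right side of (7) at index $l$, and that of $y$ is the left side. Hence $Uw=y$.

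**Combining them.** For $\epsilon>0$ define, in $\mathbb R^{h+1}\oplus\mathbb R^{h+1}$,

$$b_j=\frac{(e_j,\,0)}{\epsilon t_jy_j},\qquad a_j=\frac{\big(\epsilon U_j+\epsilon^{-1}(U_j-V_j),\ V_j\big)}{1+\epsilon^2},\qquad Y=(\epsilon y,\,y).$$

Since $Uw=Vw=y$, we have $Y=(1+\epsilon^2)\sum_{j\in S}w_ja_j$.

Order the columns as $b_1,a_1,b_2,a_2,\dots$, and give both $b_j$ and $a_j$ the time $t_j$. With the two sets of coordinates interleaved, the dictionary is upper triangular with positive diagonal. The residuals of $Y$ are therefore its successive tails, and the path is $(\epsilon c(t),c(t))$. Along it, $b_j$ has constraint value $\min(t,t_j)/t_j$ and $a_j$ has constraint value $\langle U_j,c(t)\rangle$. This proves (a).

The three inner products required in (b) at time $t_j$ are
$$1/t_j,\qquad U_{jj}\,y_j,\qquad V_{jj}\,y_j/(1+\epsilon^2),$$
and all are positive.

A combination of the columns with coefficients $\alpha_j$ on the $a_j$ has second block $V\alpha/(1+\epsilon^2)$. By (8) its norm is at least $\|\alpha_S\|/(1+\epsilon^2)$. Since $U_h=V_h=v$, we also have $\|a_h\|\le\|v\|$. Take $\epsilon$ small, apply Lemma 1, and multiply the dictionary by a scalar slightly larger than 1. The result is strict, so it uses the column $a_h$, and it satisfies (6). □

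### 3.3 An Example with Release

Here we do not compute the path. We choose weights on widely separated scales, so that the flow approaches a nested sequence of faces one at a time, and we track it using (4). The mechanism is reminiscent of the greedy algorithm for chasing nested convex bodies [2].

**Proposition 2.** *With release there is a $C$-seed for every $C<\frac49$.*

*Proof.* Let $k$ be large and $\rho=1-k^{-1/2}$. For $1\le i\le k$ define, in $\mathbb R^k$,

$$v_i=\sum_{j\le i}\rho^{i-j}e_j,\qquad u_i=\tfrac23(e_1+\dots+e_i-v_i),\qquad\xi_i=\tfrac43v_i-\tfrac13\mathbf 1,$$

and put $\theta_i=\frac4{3(1-\rho^2)}-\frac13\|v_i\|_1$. Since $0\le\langle v_i,v_l\rangle\le1/(1-\rho^2)$ and $\|v_i\|_1\le2/(1-\rho^2)$, we have $\theta_i>0$ and

$$|\langle v_i,\xi_l\rangle|\le\theta_i\ \text{ for all }l,\qquad\theta_i-\langle v_i,\xi_i\rangle=\frac{4\rho^{2i}}{3(1-\rho^2)} . \tag{10}$$

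For small $\epsilon>0$ take the following $2k$ columns and outputs in $\mathbb R^{3k}$:

$$a_j=(e_j,\,e_j,\,e_j/\epsilon),\qquad b_j=\frac{(0,\,0,\,v_j)}{\epsilon\theta_j},\qquad y=\sum_{j=1}^k\epsilon^{2j}a_j .$$

The points $q_i=(u_i,u_i,\epsilon\xi_i)$ satisfy $\langle a_j,q_i\rangle=1$ for $j\le i$ and $\langle a_j,q_i\rangle=-\frac13$ for $j>i$. By (10) they lie in $P$. The $v_j$ form a basis, so the third block of every point of $P$ is $O(\epsilon)$. Here and below the constants in $O(\epsilon)$ may depend on $k$.

Put $T_0=0$ and $T_i=\epsilon^{-2i-1}$ for $i\ge1$, and define

$$G_i=\sum_{j\le i}\big(1-\langle a_j,c(T_i)\rangle\big),\qquad D_i=\tfrac12\|c(T_i)-q_i\|^2+G_i .$$

Each term of $G_i$ is non-negative. By (4), $\langle y,c(t)\rangle$ is non-decreasing, and

$$\begin{aligned}\tfrac12\|c(T_i)-q_i\|^2-\tfrac12\|c(T_{i-1})-q_i\|^2&\le(T_i-T_{i-1})\langle y,c(T_i)-q_i\rangle\\&\le-G_i+O(\epsilon).\end{aligned}$$

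The last step holds because $(T_i-T_{i-1})\epsilon^{2j}$ is at least 1 for $j\le i$ and is $O(\epsilon)$ for $j>i$. Thus

$$D_i\le\tfrac12\|c(T_{i-1})-q_i\|^2+O(\epsilon). \tag{11}$$

In particular $D_1=O(\epsilon)$, since $u_1=0$.

Now $u_{i+1}-u_i=\frac23(1-\rho)v_i$, so $\frac12\|q_{i+1}-q_i\|^2\le1-\rho+O(\epsilon)$. Write $c(T_i)=(u,\gamma,\epsilon\xi)$. For $j\le i$,
$$(u+\gamma-2u_i)_j=\big(\langle a_j,c(T_i)\rangle-1\big)-(\xi-\xi_i)_j.$$
Feasibility gives $\langle v_i,\xi\rangle\le\theta_i$. Together with (10), this yields

$$\begin{aligned}\langle q_{i+1}-q_i,\ c(T_i)-q_i\rangle&=\tfrac23(1-\rho)\langle v_i,\,u+\gamma-2u_i\rangle+O(\epsilon)\\&\ge-G_i-\rho^{2i}-O(\epsilon).\end{aligned}$$

Expanding the square in (11) at index $i+1$ now gives

$$D_{i+1}\le D_i+\rho^{2i}+(1-\rho)+O(\epsilon).$$

Since $\sum_{i\ge1}\rho^{2i}\le\frac12\sqrt k$, we get $D_k\le2\sqrt k$ for small $\epsilon$. The second block $\gamma$ of $c(T_k)$ therefore satisfies $\|\gamma-u_k\|\le2k^{1/4}$, and

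$$\langle\mathbf 1,\gamma\rangle\ge\tfrac23(k-\sqrt k)-2k^{3/4}>\Gamma:=\tfrac23k-3k^{3/4}>0.$$

Add one more column, $a_h=(0,\mathbf 1,0)/\Gamma$. The columns remain independent. If its weight were always zero, the new flow would equal the old one by uniqueness. But the old flow violates the new constraint at $T_k$. So the enlarged instance uses $\{h\}$.

The first block gives $\|A\alpha\|\ge\|\alpha_S\|$. Finally, $\|a_h\|^{-2}=\Gamma^2/k>Ck$ for large $k$. □

### 3.4 Gaussian Kernel Examples

We represent each column of a seed by two nearby points, whose kernel columns are subtracted. This uses the familiar flat limit of the Gaussian kernel [6]. The short column is instead represented by two large clouds of points.

*Proof of Theorem 2.* Take a $C$-seed for the chosen variant from Proposition 1 or 2.

**Step 1: the auxiliary columns.** Split each column outside $S\cup\{h\}$ into $2\ell$ columns, using $d_{j,i}=e_i-\mathbf 1/(2\ell)$ in a new copy of $\mathbb R^{2\ell}$ for each $j$. Call the result $\tilde A$. For coefficients $\tilde\alpha$, let $\alpha$ be the vector of family sums and let $\Sigma$ be the sum of squared deviations from the family means. Writing $\tilde\alpha_{-h}$ for $\tilde\alpha$ without its $h$th entry,

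$$\|\tilde A\tilde\alpha\|^2=\|A\alpha\|^2+\Sigma,\qquad\|\tilde\alpha_{-h}\|^2\le\|\alpha_S\|^2+\frac{\|\alpha\|^2}{2\ell}+\Sigma\le\Big(1+\frac1{2\ell\mu}\Big)\|\tilde A\tilde\alpha\|^2 .$$

Take $\ell$ large and apply Lemma 3, followed by Lemma 1 if there is no release. The last inequality in (6) is strict, so we may also scale the dictionary up slightly. We obtain a $C$-seed, again called $(A,w)$, with $\|A\alpha\|\ge(1+\delta)\|\alpha_{-h}\|$ for some $\delta>0$ and all $\alpha$.

List $h$ last and put $\beta=\|a_h\|$. Without changing the Gram matrix we may assume

$$A=\begin{pmatrix}Q&0\\ \eta'&\beta\end{pmatrix}.$$

Here $Q$ is the positive definite square root of the Gram matrix of the other columns after projection orthogonally to $a_h$. Thus $\lambda_{\min}(Q)>1$.

**Step 2: the points.** Choose vectors $\phi_j$ and $\psi$ with $\langle\phi_j,\phi_l\rangle=Q_{jl}$ and $\langle\psi,\phi_j\rangle=\eta_j$. Let $g_0$, $g_j$ and $g_{s,i}$ be orthonormal vectors orthogonal to all of these. For $s=\pm1$, $j\ne h$ and $1\le i\le n$, put

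$$x_{j,s}=s\sqrt\epsilon\,\phi_j+\epsilon^{1/4}g_j,\qquad x_{h,s,i}=s(\sqrt\epsilon\,\psi+\omega g_0)+\zeta g_{s,i},$$

where

$$e^{-\zeta^2}=2\epsilon\beta/\sqrt n,\qquad e^{-\zeta^2-\omega^2}=1/n .$$

We shall fix $\epsilon$ first and then take $n$ large, so that $\zeta$ and $\omega$ are real. The kernel entries are

$$K[(j,s),(l,\bar s)]=\pi_{jl}\,e^{s\bar s\epsilon Q_{jl}},\qquad K[(j,s),(h,\bar s,i)]=n^{-1/2}\pi_j\,e^{s\bar s\epsilon\eta_j},$$

with

$$\pi_{jl}=e^{-\epsilon(Q_{jj}+Q_{ll})/2-\sqrt\epsilon\,1_{j\ne l}},\qquad\pi_j=e^{-\epsilon(Q_{jj}+\|\psi\|^2)/2-\sqrt\epsilon/2}.$$

The entry for two distinct points of one cloud is $2\epsilon\beta/\sqrt n$. For points of opposite clouds it is $O(n^{-3/2})$.

The matrix $K$ splits over three orthogonal invariant subspaces. On vectors that are supported on the clouds and sum to zero on each, it acts as the scalar $1-2\epsilon\beta/\sqrt n$. The other two subspaces, $\mathcal V_+$ and $\mathcal V_-$, have orthonormal bases
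$$\frac{e_{j,+}\pm e_{j,-}}{\sqrt2}\quad(j\ne h),\qquad\frac{\sum_i(e_{h,+,i}\pm e_{h,-,i})}{\sqrt{2n}}.$$
In these bases $K$ acts as

$$K_\pm=\begin{pmatrix}Q_\pm&\eta_\pm\\ \eta_\pm'&2\epsilon\beta\sqrt n+O(1)\end{pmatrix}.$$

Here $(Q_-)_{jl}=2\pi_{jl}\sinh(\epsilon Q_{jl})$ and $(\eta_-)_j=2\pi_j\sinh(\epsilon\eta_j)$. The same formulas with $\cosh$ give $Q_+$ and $\eta_+$. None of these blocks depends on $n$. As $\epsilon\to0$,

$$Q_+=2(1-\sqrt\epsilon)J+2\sqrt\epsilon\,I+O(\epsilon),\qquad A_\epsilon:=\begin{pmatrix}Q_-/(2\epsilon)&0\\ \eta_-'/(2\epsilon)&\beta\end{pmatrix}\to A .$$

Fix $\epsilon<\frac12$ so small that $\lambda_{\min}(Q_\pm)>2\epsilon$ and, by Lemma 2, $(A_\epsilon,w)$ uses $\{h\}$.

As $n\to\infty$, one eigenvalue of $K_\pm$ is $2\epsilon\beta\sqrt n+O(1)$ and the others converge to those of $Q_\pm$. Hence, for all large $n$,

$$\kappa(K)<\beta^2n . \tag{12}$$

Multiply each column of $K$ by its sign $s$, and group the columns into families by their first index. The mean of a family is the orthogonal projection of each of its members onto $\mathcal V_-$. Permuting one cloud, or reversing all signs $s$, preserves the Gram matrix. So the signed columns form a splitting of the dictionary of family means. In the basis of $\mathcal V_-$, that dictionary is

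$$\bar A_n=2^{-1/2}K_-\operatorname{diag}(1,\dots,1,n^{-1/2}),$$

which converges to $\sqrt2\,\epsilon A_\epsilon$. By Lemma 2, $(\bar A_n,w)$ uses $\{h\}$ for all large $n$.

**Step 3: all large $\kappa$ and $k$.** Put $n=\lfloor\kappa/\beta^2\rfloor$ and $B=\lfloor k/(2|S|)\rfloor$. Place $B$ copies of the point set in mutually orthogonal spaces, and shift each by a distance $\Lambda$ in a further orthogonal direction of its own. As $\Lambda\to\infty$ the kernel matrix tends to a direct sum of $B$ identical blocks. By (12) it satisfies $\kappa(K)\le\kappa$ for large $\Lambda$.

Kernel entries between different copies do not depend on $s$ or $i$. The signed columns therefore still form a splitting, and their dictionary of means is exactly the direct sum of $B$ copies of $\bar A_n$.

Give each summand the weights $w$. With release, the $B$ flows run in parallel and use all $B$ copies of $h$ together. Without release, multiply the $B$ weight vectors by generic factors close to 1. This makes all selection times distinct, so the direct sum is strict. At a fixed time strictly between the original selection time of $h$ and the next one, all $B$ copies of $h$ have non-zero weight.

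In both cases the outputs are a combination of $2|S|B\le k$ kernel columns. By Lemma 3 the peak is at least

$$2nB=(1-o(1))\frac{\kappa k}{\beta^2|S|}\qquad\text{as }\min(\kappa,k)\to\infty .$$

By (6), this eventually exceeds $C\kappa k$. □

*Remark 2.* LAR is usually run on columns of equal norm. Both lower bounds hold for such dictionaries too, if we drop the requirement of a Gaussian kernel. For large $\Lambda$, the signed columns $a_j$ constructed above have norms at most a constant $R$ independent of $n$ and $B$. Without release, first make the instance strict by Lemmas 3 and 1. Then replace each $a_j$ by the pair
$$(a_j,\,0,\,s_je_j),\qquad(0,\,a_j,\,-s_je_j),\qquad s_j^2=R^2-\|a_j\|^2.$$
These columns have norm $R$ and form a splitting of the columns $\frac12(a_j,a_j,0)$. Both $k$ and the lower bound on the peak double. The new Gram spectrum lies in $[\mu,L+2R^2]$, and $L\to\infty$ with $n$, so the condition number changes by a factor $1+o(1)$.

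## 4 Conclusions

For noiseless $k$-sparse targets and invertible kernel matrices, the worst-case support of a KPFP iterate is asymptotic to $16\kappa k$ without release and to $\frac49\kappa k$ with path-following release, as $\kappa,k\to\infty$. Gaussian kernels in high dimension attain both constants. In this worst-case sense, the loss of sparsity noted by Diethe and Hussain is a factor of 36.

The examples use widely separated scales and growing dimension, so they do not describe typical data. It remains to determine the constants for Gaussian kernels in fixed dimension, and the corresponding constant with release when the outputs are noisy.
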